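# Forecasting with a Gaussian prior on many predictors: what rate can be guaranteed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the worst-case rate of the Bayesian (ridge) forecast in an approximate factor model with $n$ predictors and $T$ observations. The assumptions are those of De Mol, Giannone and Reichlin (2006), namely pervasive factors and root-$T$ consistent sample covariances, together with strict stationarity. Their error bound $n^{-1/2}+T^{-1/4}$ can be improved to $n^{-1/2}+T^{-3/8}$. For i.i.d. Gaussian priors it cannot be improved further, even if the prior variance is chosen from the data or averaged over, whereas principal components achieve $n^{-1/2}+T^{-1/2}$. For these priors and $n\ge T$, the exact worst-case order is obtained for every penalty $\nu$ between $n$ and $nT$, and the forecast is uniformly consistent if and only if $nT^{1/3}\ll\nu\ll nT$. Combining two Bayesian forecasts with weights $2$ and $-1$ recovers the principal components rate.

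JEL Classification: C11, C13, C38, C53

Keywords: ridge regression, factor models, lower bounds, rolling windows, weak exogeneity

## 1 Introduction

A forecaster with a large panel can either extract a few factors from it or keep every series and shrink the coefficients. De Mol, Giannone and Reichlin (2006), henceforth DGR, showed that the second route is consistent under the factor structure that justifies the first. Their result underlies the practice of tightening the prior as a model grows (Bańbura et al., 2010).

DGR ask little of the dynamics: each sample covariance must converge at rate $\sqrt T$. In return, their best bound on the forecast error is $n^{-1/2}+T^{-1/4}$, against $n^{-1/2}+T^{-1/2}$ for principal components (Bai and Ng, 2006; Forni et al., 2009). They suggest that additional assumptions would give a better rate.

Later work has brought the two methods closer. Carrasco and Rossi (2016) derive rates for several regularized regressions in factor models. Bunea et al. (2022) treat minimum-norm least squares with independent observations, and He (2024) proves optimality properties of ridge by random matrix methods. The closest work is De Mol et al. (2024), who report that ridge and principal components share one rate under an approximate factor structure.[^1]

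This paper shows that, under the DGR assumptions, a common rate cannot be guaranteed for the forecast made at the end of the sample. The difficulty is that the latest predictors depend on the data from which the coefficients were estimated.

Under covariance stationarity alone, the exponent $1/4$ cannot be improved. Under strict stationarity, with no mixing condition, the exact exponent is $3/8$. The lower bound holds for all i.i.d. Gaussian priors simultaneously, so it covers cross-validation, calibration by in-sample fit, and hierarchical treatment of the overall tightness in the spirit of Giannone et al. (2015).

Strict stationarity also lowers the shrinkage required for consistency. DGR require the penalty to dominate $n\sqrt T$, while the exact threshold for $n\ge T$ is $nT^{1/3}$. The example that attains this threshold uses the observations entering and leaving the estimation window as the switches of a binary tree.

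Related effects of dependence have been studied in other settings. Mikusheva and Sølvsten (2024) show that feedback from past errors to many regressors biases least squares. Atanasov et al. (2024) compute the risk of ridge at a correlated test point for Gaussian data. In their analysis of principal components, Brownlees et al. (2026) assume that the sample does not affect the conditional second moments of the next observation. I know of no earlier matching bounds for the ridge forecast under the DGR assumptions.

Section 2 defines the forecasts and Section 3 constructs the examples. Section 4 states the results, and Section 5 lists what remains open. The proofs are in the appendices.

[^1]: I rely on the abstract of that article and make no claim about its exact conditions. Under the assumptions used here, the common rate does hold at an independent draw of the predictors: see Proposition 4(iii).

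## 2 Three forecasts

We observe $X_T\in\mathbb R^n$ and the $T$ pairs $(X_t,y_{t+h})$, $t=1-h,\dots,T-h$, stacked in a $T\times n$ matrix $X$ and a vector $y$. The spectral and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$.

The *Bayesian forecast*, for error variance $\sigma_u^2$ and prior $\beta\sim\mathcal N(0,\Phi_0)$, is $X_T'\hat\beta^{bay}$ with
$$\hat\beta^{bay}=(X'X+\sigma_u^2\Phi_0^{-1})^{-1}X'y .$$
We measure shrinkage by
$$L=\frac{\sigma_u^2}{n\|\Phi_0\|}.$$
An i.i.d. prior gives ridge regression with penalty $\nu=nL$, and we then denote the forecast by $\hat y(L)$. In this notation, DGR bound the distance from the efficient forecast by
$$O_p\Big(\frac1{\sqrt n}+\frac LT+\frac{\sqrt T}{L}\Big),\qquad \sqrt T\ll L\ll T. \tag{1}$$

The *principal components forecast* is $\hat y^{pc}=X_T'S_r^+X'y/T$. Here $S_r$ keeps the $r$ largest eigenvalues of $X'X/T$, and $^+$ is the pseudoinverse.

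The *extrapolated forecast* is $2\hat y(L)-\hat y(2L)$. Extrapolation in the penalty is a classical device in inverse problems (Groetsch and King, 1979).

## 3 Examples

The three examples have one factor and $h=1$. Put
$$m=\lfloor T/8\rfloor,\quad T'=\lfloor T/2\rfloor,\quad d=\min(n-1,m),\quad \eta=(n-1)^{-1/2}.$$
Let $\iota\in\mathbb R^n$ be the vector of ones and $e_1,e_2,\dots$ the coordinate vectors of $\mathbb R^{n-1}$.

Cut time into cycles of $2T$ dates, with a uniformly distributed offset. Each cycle has its own uniformly distributed $n\times(n-1)$ matrix $O$ with orthonormal columns orthogonal to $\iota$. Let $F_t,\varepsilon_t,u_t$ be standard normal and let $s_t$ be random signs. All these objects are independent. Define
$$X_t=\iota\,(F_t+\eta\varepsilon_t)+\sqrt n\,s_tOa_t,\qquad y_{t+1}=F_t+u_{t+1}. \tag{2}$$

To specify $a_t\in\mathbb R^{n-1}$, group the dates of a cycle into pairs $k=0,\dots,T-1$. Call the first date of a pair *regular* and the second *special*. Set
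$$a_t=\begin{cases}(2-\|c_k\|^2)^{1/2}\,e_{1+(k\bmod d)}&\text{at the regular date of pair }k,\\ c_k&\text{at the special date of pair }k.\end{cases}$$
The vectors $c_k$ have nonrandom norms at most one, and they are zero unless specified below.

The regular dates of the pairs $m\le k<2m$ form the *source* of the cycle. Put
$$M=\sum_{t\in\text{source}}s_ta_tu_{t+1},\qquad w=M/\|M\|.$$
Thus $w$ is a direction in which the predictors happened to be correlated with the errors. It will be used only in pairs $k\ge2m$, so the predictors never anticipate a shock.

**Example 1.** Set $c_k=\alpha w$ for $T'\le k<T'+m$. Take $\alpha=T^{-1/4}$ if $n-1\ge\sqrt T$, and $\alpha=0$ otherwise.

This adds a faint and temporary factor, irrelevant for forecasting, whose loadings echo the earlier chance correlation.

**Example 2.** Let $n\ge T$ and $1\le L\le\sqrt{m/8}$. Let $N=2^J$ be the largest power of two not exceeding $m/(8L^2)$, and put
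$$q=\lfloor m/(2N)\rfloor,\quad \ell_i=\lceil2^{i/3}L\rceil,\quad \kappa=2^{-1/12},\quad \alpha=\sqrt{L/q}.$$
Then $L\le q<8L^2$, so that $(8L)^{-1}<\alpha^2\le1$.

Take a complete binary tree with $N$ leaves. Give each node $p$ its own coordinate vector $e_p$, distinct from $e_1,\dots,e_d$. Order the nodes recursively as left subtree, node, right subtree. In this order, assign them consecutive integer intervals $I_p$ starting at $0$. The length of $I_p$ is $q$ for a leaf and $\ell_i$ for a node of height $i\ge1$. The intervals fit in $[0,m)$, since their total length is at most $m/2+4LN\le m$. The nonzero $c_k$ are listed in Table 1.

Table 1: Special vectors in Example 2

| Pairs $k$ | $c_k$ | Role |
|---|---|---|
| $I_p$, $p$ internal | $(e_p-\kappa e_{\mathrm{left}(p)})/\sqrt{1+\kappa^2}$ | left edge |
| $[2m,2m+\ell_J)$ | $(e_{\mathrm{root}}-\kappa^Jw)/\sqrt{1+\kappa^{2J}}$ | link from $w$ to the root |
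| $T'+I_p$, $p$ internal | $(e_p-\kappa e_{\mathrm{right}(p)})/\sqrt{1+\kappa^2}$ | right edge |
| $T'+I_p$, $p$ a leaf | $\alpha e_p$ | leaf |

A node's left edge leaves a rolling window of length $T$ just as its right edge enters. Whenever a leaf is being observed, the window therefore connects $w$ to that leaf and to no other.

**Example 3.** Set all $c_k=0$ and alter a single date. If date $T$ is the regular date of a pair $T'<k<T'+m$, replace $a_T$ by $\sqrt2\,w$.

## 4 Theory

Let
$$X_t=\Lambda F_t+\xi_t,\qquad y_{t+h}=\gamma F_t+u_{t+h}. \tag{3}$$
Here $F_t,\xi_t,u_{t+h}$ are centered and mutually uncorrelated, $\mathrm EF_tF_t'=I_r$, $\mathrm E\xi_t\xi_t'=\Psi$ and $\|\gamma\|\le K$. The efficient forecast is $\gamma F_T$. We use three conditions.

**CR.** The eigenvalues of $\Lambda'\Lambda/n$ and of $\Psi$ lie in $[1/K,K]$.

**A1.** For every interval $I$ of dates and all $i,j$, the variances of $\sum_{t\in I}X_{it}X_{jt}$ and $\sum_{t\in I}X_{it}y_{t+h}$ are at most $K|I|$.

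**S.** The process $(X_t,y_{t+h})$ is strictly stationary.

CR and A1 are the conditions of DGR with the constants made explicit. The numbers $K,r,h$ are fixed, and $O_p$ bounds are uniform over the processes satisfying the stated assumptions. The relative growth of $n$ and $T$ is unrestricted unless indicated. Define
$$R(n,T,L)=\frac1{\sqrt n}+\frac LT+\frac{T^{1/4}}{L}+\frac{T^{1/2}}{L^{3/2}}.$$

**Proposition 1.** *Assume (3), CR, A1, S and $\lambda_{\min}(\Phi_0)\ge\|\Phi_0\|/K$. For $1\le L\le T$,*
$$X_T'\hat\beta^{bay}-\gamma F_T=O_p\big(R(n,T,L)\big).$$
*In particular, $L=T^{5/8}$ gives $O_p(n^{-1/2}+T^{-3/8})$.*

In the lower bounds, $K_0$, $T_0$ and $c$ are positive absolute constants. No attempt is made to optimize them.

**Proposition 2.** *Let $n\ge2$ and $T\ge T_0$. Example 1 satisfies (3), CR, A1 and S with $K=K_0$ and $\gamma=1$. With probability at least $c$,*
$$F_T-\hat y(L)\ \ge\ c\Big(\frac1{\sqrt n}+\frac{L}{L+T}+\frac{T^{1/4}}{L+\sqrt T}\Big)\ \ge\ \frac c2\Big(\frac1{\sqrt n}+\frac1{T^{3/8}}\Big)\quad\text{for all }L>0.$$

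On this event all the ridge forecasts err in the same direction. The bound therefore holds for any data-dependent choice of $L$ and any data-dependent average over $L$. This includes the posterior mean under any hyperprior on the error variance and the common prior variance. Such forecasts can guarantee the principal components rate if and only if $n=O(T^{3/4})$.

**Proposition 3.** *Let $n\ge T\ge T_0$ and $1\le L\le T$. There is a process satisfying (3), CR, A1 and S, with $K=K_0$ and $r=h=\gamma=1$, such that*
$$\Pr\big(|\hat y(L)-F_T|\ge c\,R(n,T,L)\big)\ge c .$$

Consequently, for $n\ge T$ and $L\ge1$, the ridge forecast is consistent uniformly over this class if and only if $L/T^{1/3}\to\infty$ and $L/T\to0$. The case $L>T$ is covered by Proposition 2. Table 2 compares the exponents.

Table 2: The exponent $a$ of the error $T^{-a}$, for $n\ge T$ and $L=T^{1/2+\delta}$

| Range of $\delta$ | DGR bound | Exact worst case under S |
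|---|---|---|
| $[-1/2,-1/6]$ | none | no convergence |
| $(-1/6,0]$ | none | $1/4+3\delta/2$ |
| $(0,1/8]$ | $\delta$ | $1/4+\delta$ |
| $(1/8,1/4]$ | $\delta$ | $1/2-\delta$ |
| $(1/4,1/2)$ | $1/2-\delta$ | $1/2-\delta$ |

The exponents can be understood as follows. Once the predictors are divided by $\sqrt n$, the estimation error in the coefficients has norm of order $\sqrt T/L$. As the window rolls, an error of this size needs about $\ell=\min(T,L^2)$ dates to change direction. A1 allows the idiosyncratic vectors to keep a component of size $\ell^{-1/4}$, but no more, along one direction for $\ell$ dates. The product $\ell^{-1/4}\sqrt T/L$ gives the last two terms of $R$.

The next result shows where the loss disappears. Part (i) is known, and part (iii) agrees with the equivalence reported by De Mol et al. (2024). They are included to make the comparison under a single set of assumptions.

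**Proposition 4.** *Assume (3), CR, A1 and S, and use i.i.d. priors. As $n,T\to\infty$, each of the following is $O_p(n^{-1/2}+T^{-1/2})$:*

*(i) $\hat y^{pc}-\gamma F_T$;*

*(ii) $2\hat y(L)-\hat y(2L)-\gamma F_T$, with $L=T^{3/4}$;*

*(iii) $X_*'\hat\beta^{bay}-\gamma F_*$, with $L=\sqrt T$, where $(X_*,F_*)$ is a copy of $(X_T,F_T)$ independent of the sample.*

The last result concerns the scope of the lower bounds. It shows that S is needed for the improvement on (1), and that the examples need not change with $n$ and $T$. It also shows that the threshold $T^{1/3}$ concerns a prescribed sample size: on average over sample sizes, much less shrinkage is enough.

**Proposition 5.** *Use i.i.d. priors.*

*(i) Example 3 is covariance stationary and satisfies (3), CR and A1 with $K=K_0$. For $T\ge T_0$, $n-1\ge\sqrt T$ and $\sqrt T\le L\le T$, its forecast error exceeds $c(n^{-1/2}+L/T+\sqrt T/L)$ with probability at least $c$.*

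*(ii) There are a single infinite panel, having $y_t$ among its series, and a sequence $n_T\to\infty$ with the following properties. For every $n$, the first $n$ series satisfy (3), CR, A1 and S with $K=K_0$. For every $T\ge T_0$, the bound of Proposition 2, restricted to $L\ge1$, holds at $n=n_T$. The analogous statement holds for Proposition 3 and any prescribed sequence $1\le L_T\le T$.*

*(iii) Assume (3), CR and A1. Let $\hat y_t(L)$ be the forecast of Section 2 with sample size $t$. For $T\ge2$ and $1\le L\le\sqrt T$,*
$$\frac1T\sum_{t=T}^{2T-1}\mathrm E|\hat y_t(L)-\gamma F_t|\le C\Big(\frac1{\sqrt n}+\frac{\log T}{\sqrt L}\Big),$$
*where $C$ depends only on $K,r,h$.*

## 5 Conclusions and open questions

Adding strict stationarity to the DGR assumptions raises the guaranteed exponent of Bayesian regression from $1/4$ to $3/8$. No tuning or averaging of i.i.d. Gaussian priors raises it further, but allowing one negative weight gives $1/2$.

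These are worst-case statements. The examples are non-Gaussian and have dependence extending over a period comparable to the sample, and they are not offered as models of macroeconomic data. Their autocovariances, however, are exactly those of a one-factor model driven by independent Gaussian white noise. Restrictions on autocovariances that admit this model cannot exclude them.

Three questions remain. For $n<T$ and $L\ll\sqrt T$, Proposition 1 has not been shown to be sharp. The weakest mixing condition that restores the exponent $1/2$ is not identified here. Finally, the lower bounds use the rotation invariance of the prior, so they do not cover the double-exponential prior that DGR also consider.

## Appendix A: proofs of Propositions 1 and 4

Constants $C$ depend only on $K,r,h$. Write $x_t=X_t/\sqrt n$, $\Gamma=\Lambda/\sqrt n$, $Q=\Gamma'\Gamma$, $\Sigma=\Gamma\Gamma'+\Psi/n$ and $\rho=L/T$. For an interval $I$ put
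$$E^x_I=\sum_{t\in I}(x_tx_t'-\Sigma),\qquad E^{xy}_I=\sum_{t\in I}(x_ty_{t+h}-\Gamma\gamma').$$
We use A1 only through its consequence
$$\mathrm E\|E^x_I\|_F^2\le K|I|,\qquad \mathrm E\|E^{xy}_I\|^2\le K|I|. \tag{4}$$

As in DGR, it suffices to treat i.i.d. priors. Multiplying $X_t$ by $(\Phi_0/\|\Phi_0\|)^{1/2}$ turns the forecast into a ridge forecast with the same $L$. It preserves S and (4), and it preserves CR with $K^2$ in place of $K$.

The first lemma replaces independence between the predictors and the estimation error. It uses the dyadic decomposition familiar from the Rademacher–Menshov inequality.

**Lemma 1.** *Let $(z_t,\phi_t)$ be strictly stationary in $\mathbb R^n\times\mathbb R^n$, and let $\tau\ge1$. Suppose that for all $\ell\ge1$,*
$$\mathrm E\Big\|\frac1\ell\sum_{t=1}^\ell z_tz_t'\Big\|\le C\Big(\frac1n+\frac1{\sqrt\ell}\Big),\quad \mathrm E\|\phi_\ell-\phi_0\|^2\le\frac{C\ell}{L^2},\quad \mathrm E\|\phi_0\|^2\le\frac{C\tau}{L^2}.$$
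*Then $\mathrm E|z_0'\phi_0|\le C'(\sqrt{\tau/n}+\tau^{1/4})/L$.*

*Proof.* For an interval $I$ of length $\ell$ and any random vector $\mu$, two applications of Cauchy–Schwarz give
$$\mathrm E\,\frac1\ell\sum_{t\in I}|z_t'\mu|\le C(n^{-1/2}+\ell^{-1/4})(\mathrm E\|\mu\|^2)^{1/2}. \tag{5}$$
Choose $J$ with $2^J\le\tau<2^{J+1}$. By stationarity, $\mathrm E|z_0'\phi_0|$ is the average of $\mathrm E|z_t'\phi_t|$ over $0\le t<2^J$. With $t_k=2^k\lfloor t/2^k\rfloor$,
$$\phi_t=\phi_0+\sum_{k=0}^{J-1}(\phi_{t_k}-\phi_{t_{k+1}}).$$
The $k$th difference is constant on each dyadic interval of length $\ell=2^k$, and $t_k-t_{k+1}\in\{0,\ell\}$. By (5), its contribution to the average is at most $C(\sqrt{\ell/n}+\ell^{1/4})/L$. The same bound holds for $\phi_0$ with $\ell=2^J$. Summing the geometric series proves the claim. Q.E.D.

Let $b=(\Sigma+\rho I)^{-1}\Gamma\gamma'$. Let $\hat b_t$ be the ridge coefficient on $x$, with penalty $L$, computed on the window $W_t=\{t-h-T+1,\dots,t-h\}$. Then $\hat y(L)=x_T'\hat b_T$. With $g_I=E^{xy}_I-E^x_Ib$, the normal equations give
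$$v_t:=\hat b_t-b=A_t^{-1}g_{W_t},\qquad A_t=LI+\sum_{s\in W_t}x_sx_s'. \tag{6}$$
We drop the subscripts $t$ and $W_t$ when $t=T$.

**Lemma 2.** *For all $\rho\ge0$, $\|b\|\le C$. For $L\ge1$, $\mathrm E\|v\|^2\le CT/L^2$ and*
$$n^{-1/2}\|v\|=O_p(n^{-1/2}+T^{1/2}L^{-3/2}).$$

*Proof.* The vector $b$ minimizes $\|\Gamma'b-\gamma'\|^2+b'(\Psi/n+\rho I)b$. Comparison with $b_0=\Gamma Q^{-1}\gamma'$ gives
$$\big(\tfrac1{Kn}+\rho\big)\|b\|^2\le\big(\tfrac Kn+\rho\big)\|b_0\|^2 .$$
Hence $\|b\|\le C$ and $\mathrm E\|g_I\|^2\le C|I|$. The second claim follows from (6), and it implies the third if $L\ge\sqrt T$ or $n\ge L$.

In the remaining case $n<L<\sqrt T$, use $T(\Sigma+\rho I)v=g-E^xv$. This yields
$$\|v\|\le\frac{Kn}T\big(\|g\|+\|E^x\|\,\|v\|\big)=O_p\Big(\frac n{\sqrt T}+\frac nL\Big)=O_p(1).$$
Q.E.D.

**Lemma 3.** *For $L\ge1$,*
$$\hat y(L)=F_T'(Q+\rho I)^{-1}Q\gamma'+O_p\Big(\frac1{\sqrt n}+\frac1{\sqrt T}+\frac{T^{1/4}}L+\frac{T^{1/2}}{L^{3/2}}\Big).$$

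*Proof.* Let $P$ project on the orthogonal complement of the columns of $\Lambda$, and put $z_t=Px_t=P\xi_t/\sqrt n$. Then
$$\hat y(L)=F_T'\Gamma'\hat b+\frac{\xi_T'b}{\sqrt n}+\frac{\xi_T'(I-P)v}{\sqrt n}+z_T'v. \tag{7}$$
Since $\mathrm E\|(I-P)\xi_T\|^2\le rK$, the two middle terms are $O_p(n^{-1/2})(1+\|v\|)$.

For the first term, write the normal equations as
$$(\Gamma\Gamma'+\rho I)\hat b=\Gamma\gamma'+E^{xy}/T-(E^x/T+\Psi/n)\hat b .$$
Multiplying by $(Q+\rho I)^{-1}\Gamma'$ gives
$$\Gamma'\hat b=(Q+\rho I)^{-1}Q\gamma'+O_p(T^{-1/2}+n^{-1})(1+\|v\|). \tag{8}$$
By Lemma 2, all these remainders have the required order.

For the last term of (7), put $\phi_t=v_t/(1+\|v_t\|)$. The triangle inequality gives $\|\phi_t-\phi_s\|\le2\|v_t-v_s\|/(1+\|v_s\|)$. By (6),
$$v_t-v_s=A_t^{-1}\big[g_{W_t}-g_{W_s}-(E^x_{W_t}-E^x_{W_s})v_s\big].$$
Therefore
$$\|\phi_t-\phi_s\|\le\frac2L\big(\|g_{W_t}-g_{W_s}\|+\|E^x_{W_t}-E^x_{W_s}\|\big).$$
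Each difference on the right is a difference of two sums over intervals of length $|t-s|$. So (4) gives $\mathrm E\|\phi_t-\phi_s\|^2\le C|t-s|/L^2$.

Also $\mathrm E\|\phi_t\|^2\le\min(1,CT/L^2)$ and $\sum_{t\in I}z_tz_t'=P(|I|\Psi/n+E^x_I)P$. Lemma 1 thus applies with $\tau=\min(T,L^2)$, and
$$z_T'v=(1+\|v\|)\,O_p\big(n^{-1/2}+\tau^{1/4}/L\big).$$
Lemma 2 controls $n^{-1/2}(1+\|v\|)$. The product $(1+\|v\|)\tau^{1/4}/L$ is $O_p(T^{1/4}/L)$ if $L\ge\sqrt T$, and $O_p(T^{1/2}L^{-3/2})$ otherwise. Q.E.D.

*Proof of Proposition 1.* Apply Lemma 3, using $\|(Q+\rho I)^{-1}Q-I\|\le C\rho$ and $T^{-1/2}\le L/T+1/L$. Q.E.D.

*Proof of Proposition 4.* (i) By (4) and Weyl's inequality, $\|S_r/n-\Gamma\Gamma'\|=O_p(T^{-1/2}+n^{-1})$. For matrices of equal rank, $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ (Wedin, 1973). The coefficient on $x_T$ is therefore $b_0+O_p(T^{-1/2}+n^{-1})$. The claim follows from $\|x_T\|=O_p(1)$ and $x_T'b_0=\gamma F_T+O_p(n^{-1/2})$.

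(ii) We have $(Q+\rho I)^{-1}Q=I-\rho Q^{-1}+O(\rho^2)$. The linear term cancels in the extrapolated forecast, and $\rho^2=T^{-1/2}$. The remainder in Lemma 3 is $O_p(n^{-1/2}+T^{-1/2})$ at both penalties.

(iii) Given the sample, the mean squared error is $\|\Gamma'\hat b-\gamma'\|^2+\hat b'\Psi\hat b/n$. Apply (8) with $\|v\|=O_p(1)$ and $\rho=T^{-1/2}$. Q.E.D.

## Appendix B: proofs of Propositions 2 and 3

Constants are now absolute, and $T$ is large.

**Lemma 4.** *The three examples are covariance stationary and satisfy (3), CR and A1 with an absolute constant. Examples 1 and 2 satisfy S.*

*Proof.* Put $f_t=F_t+\eta\varepsilon_t$ and $\zeta_t=\sqrt n\,s_tOa_t$. Then $\Lambda=\iota$ and $\xi_t=\eta\varepsilon_t\iota+\zeta_t$.

Let $\mathcal F_t$ be generated by the offset, all the matrices $O$, and the variables $F,\varepsilon,u,s$ up to date $t$. Since $a_t$ is $\mathcal F_{t-1}$-measurable, $(F_t,\xi_t,u_t)$ is a martingale difference sequence with mutually uncorrelated components. In particular $\mathrm E(y_{t+1}|\mathcal F_t)=F_t$.

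The squared norms of the two vectors $a_t$ in a pair add up to 2. Hence
$$\mathrm E\|a_t\|^2=1,\qquad \Big|\sum_{t\in I}\|a_t\|^2-|I|\Big|\le2. \tag{9}$$
It follows that $\Psi=\frac n{n-1}I$, which gives (3), CR and covariance stationarity. The uniform offset and the identical construction of the cycles give S in Examples 1 and 2.

We turn to A1. Each of $f_t^2-\mathrm Ef_t^2$, $f_t\zeta_{it}$, $X_{it}F_t-1$ and $X_{it}u_{t+1}$ is a martingale difference sequence with bounded variance. It remains to treat $\sum_{t\in I}\zeta_{it}\zeta_{jt}$.

For a cycle $\mathcal C$, let $A_{\mathcal C}=\sum_{t\in I\cap\mathcal C}a_ta_t'$, and let $A^\circ_{\mathcal C}$ be its traceless part. Then
$$\sum_{t\in I}\zeta_{it}\zeta_{jt}=n\sum_{\mathcal C}(O_{\mathcal C}A_{\mathcal C}O_{\mathcal C}')_{ij}.$$
By (9), the multiples of the identity contribute a bounded variance. Given $(a_t)$, the traceless contributions are independent and centered.

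For $\theta$ uniform on the unit sphere of $\mathbb R^{n-1}$ and $A^\circ$ symmetric and traceless, $\mathrm E(\theta'A^\circ\theta)^2=2\|A^\circ\|_F^2/(n^2-1)$. By polarization, $n^2\mathrm E(OA^\circ O')_{ij}^2\le3\|A^\circ\|_F^2$. So it suffices to prove
$$\mathrm E\sum_{\mathcal C}\|A_{\mathcal C}^\circ\|_F^2\le C|I|.$$
We treat regular and special dates separately, using $\|A^\circ\|_F\le\|A-\lambda I\|_F$ for every $\lambda$.

*Regular dates.* Let $\ell=|I\cap\mathcal C|$. If $d=m$, each direction occurs at most 16 times in a cycle, so the squared Frobenius norm of the sum is at most $C\ell$.

If $d=n-1<m$, we are in Example 1 or 3. The sum of the matrices $2e_{1+(k\bmod d)}e_{1+(k\bmod d)}'$ is a multiple of the identity plus a diagonal matrix with at most $\ell$ nonzero entries, all equal to 2. The correction due to $\|c_k\|^2$ has Frobenius norm at most $\ell/\sqrt T\le\sqrt{2\ell}$.

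In either case, the altered date of Example 3 changes one Frobenius norm by at most 4.

*Special dates.* The inner products $c_k'c_{k'}$ are nonrandom, and each date has a uniform position in its cycle. The expected sum of squared Frobenius norms is therefore at most
$$\frac{|I|}{2T}\sum_{k,k'}(c_k'c_{k'})^2=\frac{|I|}{2T}\Big\|\sum_kc_kc_k'\Big\|_F^2 .$$
In Example 1, $\|\sum_kc_kc_k'\|_F=m\alpha^2\le\sqrt T$.

In Example 2, the left edges from distinct nodes of height $i$ are orthogonal. Their contribution has Frobenius norm $\ell_i2^{(J-i)/2}\le2^{1-i/6}L\sqrt N$, and the same holds for the right edges. The leaves contribute $L\sqrt N$ and the link contributes $\ell_J\le2L\sqrt N$. The total is at most $CL\sqrt N\le C\sqrt T$. Q.E.D.

Call the offset *favorable* if date $T$ is:

- in Example 1, the special date of a pair in $[T',T'+m)$;
- in Example 2, the special date of a pair in $T'+I_p$ for a leaf $p$;
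- in Example 3, the altered date.

Since $m\ge T/16$ and $Nq\ge m/4$, this event has probability bounded away from zero. From now on, fix a favorable offset. The sample dates $0,\dots,T-1$ then lie in the cycle of date $T$ and include its source. If $T$ is the special date of pair $T'+\tau$, the special vectors in the sample are exactly
$$c_\tau,\ c_{\tau+1},\ \dots,\ c_{T'+\tau-1}. \tag{10}$$

In the orthonormal basis $(\iota/\sqrt n,O)$, the vector $X_t/\sqrt n$ has coordinates $(f_t,s_ta_t)$. Let $Z$ have rows $s_ta_t'$. Let $f,F,\varepsilon,u$ be the sample vectors, with $u$ collecting the $u_{t+1}$. Let $u^\circ$ be $u$ with its source entries set to zero, so that $Z'u=M+Z'u^\circ$. Put
$$H=(Z'Z+LI)^{-1},\qquad\Omega=I-ZHZ',\qquad \pi=\frac{f'\Omega y}{f'\Omega f+L}.$$
The ridge coefficients on $f$ and $Z$ are $\pi$ and $HZ'(y-\pi f)$. Hence
$$F_T-\hat y(L)=(1-\pi)f_T-\eta\varepsilon_T-s_T\Pi, \tag{11}$$
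where
$$\Pi=a_T'HM+a_T'HZ'\big(u^\circ+(1-\pi)F-\pi\eta\varepsilon\big). \tag{12}$$
The triple $(F_T,\varepsilon_T,s_T)$ is independent of the functions $L\mapsto(\pi,\Pi)$.

Let $\mathcal G$ be generated by the sample signs and the source errors. Then $Z$, $M$ and $a_T$ are $\mathcal G$-measurable. Given $\mathcal G$, the vectors $u^\circ,F,\varepsilon$ have independent centered normal entries of variance at most one.

The regular dates contribute to $Z'Z$ a diagonal matrix $B$ on the first $d$ coordinates. Counting the occurrences of each direction gives
$$\frac T{4d}\le B_{ii}\le\frac{2T}d .$$
Put $G=1/\big(w'(B+LI)^{-1}w\big)$, so that $L\le G\le L+2T/d$.

**Lemma 5.** *(i) $\Pr(\|M\|^2<m)\le16/d$.*

*(ii) $\sup_{L>0}|\pi|=O_p(1)$.*

*(iii) There is $U=O_p(T^{-1/2})$ such that, with probability tending to one, $1-\pi\ge L/(L+3T)-U$ for all $L>0$.*

*Proof.* (i) The coordinates of $M$ are independent centered normals. Their variances add up to $2m$, and each is at most $4m/d$. So $\mathrm{Var}\|M\|^2\le16m^2/d$, and Chebyshev's inequality applies.

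(ii) We have $P_0\preceq\Omega\preceq I$, where $P_0$ projects on the null space of $Z'$. This projection is independent of $f$, and its rank is at least $T-2m\ge3T/4$. The entries of $f$ are i.i.d. normal with variance in $[1,2]$. Thus, with probability tending to one,
$$T/2\le f'\Omega f\le3T\quad\text{for all }L>0.$$
On this event $|\pi|\le2\|f\|\|y\|/T$.

(iii) Since $f-y=\eta\varepsilon-u$ and $\varepsilon'\Omega\varepsilon\ge0$,
$$(f'\Omega f+L)(1-\pi)\ge L+F'\Omega(\eta\varepsilon-u)-\eta\,\varepsilon'\Omega u .$$
Both bilinear terms have the form $g'\Omega e$, where $g$ is standard normal and independent of $(Z,e)$, and $\|e\|=O_p(\sqrt T)$.

Order the eigenvectors $o_j$ of $ZZ'$ by increasing eigenvalue. For every $L$, the corresponding eigenvalues of $\Omega$ are nonincreasing and lie in $[0,1]$. Summation by parts gives
$$\sup_{L>0}|g'\Omega e|\le\max_k\Big|\sum_{j\le k}(g'o_j)(o_j'e)\Big|.$$
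By Kolmogorov's inequality, conditionally on $(Z,e)$, the right side is $O_p(\sqrt T)$. Divide by $f'\Omega f+L$ to conclude. Q.E.D.

*Proof of Proposition 2.* Suppose first that $n-1\ge\sqrt T$, so that $d\ge\sqrt T$. On the first $d$ coordinates, $Z'Z=B+\theta ww'$ with $0\le\theta\le\sqrt T$, and $Z'Z$ vanishes elsewhere. Thus $\|Z'Z\|\le3\sqrt T$. The Sherman–Morrison formula gives
$$Hw=\frac{G}{G+\theta}(B+LI)^{-1}w,\qquad w'HM=\frac{\|M\|}{G+\theta}.$$
For $e\in\{u^\circ,F,\varepsilon\}$,
$$(G+\theta)\,w'HZ'e=\sum_{i\le d}\frac G{B_{ii}+L}\,w_i(Z'e)_i .$$

The weights $G/(B_{ii}+L)$ are at most 8. Moreover, $B_{ii}=2n_i-\alpha^2n_i'$, where $n_i$ and $n_i'$ count the occurrences of direction $i$ in two intervals of pairs. Each count takes at most two values, so $B_{ii}$ takes at most four.

Split $w$ into the corresponding pieces $w^{(1)},\dots,w^{(4)}$. For all $L$, the last display is bounded in absolute value by $8\sum_j|w^{(j)\prime}Z'e|$. Each $w^{(j)\prime}Z'e$ has conditional variance at most $3\sqrt T$ given $\mathcal G$. By (12) and Lemma 5, with probability tending to one,
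$$\Pi=\alpha\,\frac{\|M\|+O_p(T^{1/4})}{G+\theta}\ \ge\ c\,\frac{\alpha\sqrt T}{L+\sqrt T}\quad\text{for all }L>0. \tag{13}$$

The independent event $\{F_T\in[3,4],\ \varepsilon_T\in[-2,-1],\ s_T=-1\}$ has a fixed positive probability, and on it $1\le f_T\le4$. Equation (11) then gives, uniformly in $L$,
$$F_T-\hat y(L)\ge\frac L{L+3T}+\eta+\Pi-O_p(T^{-1/2}). \tag{14}$$

If $n-1<\sqrt T$, then (14) holds with $\Pi=0$, and $\eta\ge T^{-1/4}\ge T^{1/4}/(L+\sqrt T)$.

Finally, considering $L\ge T^{5/8}$ and $L\le T^{5/8}$ separately shows that
$$\frac L{L+T}+\frac{T^{1/4}}{L+\sqrt T}\ge\frac12T^{-3/8}.$$
In both cases the remainder in (14) is therefore absorbed for large $T$. Q.E.D.

The next lemma reads the normal equations as those of an electrical network (Doyle and Snell, 1984).

**Lemma 6.** *In Example 2, suppose that date $T$ is the special date of pair $T'+\tau$, where $\tau\in I_{p_0}$ and $p_0$ is a leaf. Then $e_{p_0}'HM\ge c\|M\|/L$.*

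*Proof.* Let $p_0,p_1,\dots,p_J$ be the path from $p_0$ to the root. By (10), the sample contains all copies of the link.

Consider an internal node $p$. If $I_p$ follows $I_{p_0}$, the sample contains all copies of its left edge and none of its right edge. If $I_p$ precedes $I_{p_0}$, the reverse holds. By the ordering of the intervals, each ancestor of $p_0$ therefore contributes only the edge that leads toward $p_0$. Edges from other nodes to their children do not touch the path.

It follows that every row of $Z$ either lies in
$$\mathcal V=\mathrm{span}(e_1,\dots,e_d,e_{p_0},\dots,e_{p_J})$$
or is orthogonal to $\mathcal V$. Since $M\in\mathcal V$, the vector $HM$ minimizes $v'(Z'Z+LI)v-2M'v$ over $\mathcal V$.

Write $e_{p_i}'v=\kappa^iV_i$ for $0\le i\le J$, and $w'v=V_{J+1}$. Minimizing over the first $d$ coordinates with $V_{J+1}$ fixed reduces the objective to
$$\sum_{i=0}^{J+1}G_iV_i^2+\sum_{i=1}^{J+1}D_i(V_i-V_{i-1})^2-2\|M\|V_{J+1}.$$
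The coefficients of the squares satisfy
$$L\le G_0\le L+q\alpha^2=2L,\qquad G_i=\kappa^{2i}L\quad(1\le i\le J),\qquad G_{J+1}=G\le33L.$$
The coefficients of the differences satisfy
$$D_i=\frac{\ell_i\kappa^{2i}}{1+\kappa^2}\ge\frac{2^{i/6}L}2\quad(1\le i\le J),\qquad D_{J+1}=\frac{\ell_J\kappa^{2J}}{1+\kappa^{2J}}\ge\frac L2 .$$
Hence $\bar G:=\sum_iG_i\le CL$ and $\sum_iD_i^{-1}\le C/L$, uniformly in $J$.

Summing the first-order conditions gives
$$D_{i+1}(V_{i+1}-V_i)=\sum_{j\le i}G_jV_j\quad(0\le i\le J),\qquad \sum_{j=0}^{J+1}G_jV_j=\|M\|.$$
By the first set of equations, all the $V_i$ have the sign of $V_0$ and are nondecreasing in absolute value. By the last equation they are positive. Thus $V_{i+1}\le(1+\bar G/D_{i+1})V_i$, and
$$\|M\|\le\bar G\,V_{J+1}\le\bar G\exp\Big(\bar G\sum_iD_i^{-1}\Big)V_0\le CLV_0 .$$
Since $V_0=e_{p_0}'HM$, the lemma follows. Q.E.D.

*Proof of Proposition 3.* If $L>\sqrt{m/8}$, the first bound of Proposition 2 is at least a constant multiple of $R(n,T,L)$, and Example 1 suffices.

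Otherwise use Example 2. In this range $R(n,T,L)\le CT^{1/2}L^{-3/2}$. We have $a_T=\alpha e_{p_0}$ and $\|ZHe_{p_0}\|^2\le1/L$. Conditioning on $\mathcal G$ and using Lemma 5(ii), the second term of (12) is $\alpha\,O_p(L^{-1/2})$. By Lemmas 5(i) and 6, with probability tending to one,
$$\Pi\ge\alpha\Big(\frac{c\sqrt T}L-O_p(L^{-1/2})\Big)\ge c'\,\frac{\sqrt T}{L^{3/2}} .$$
The last step uses $L\le\sqrt T$ and $\alpha^2>1/(8L)$.

In (11), the sign $s_T$ is independent of all the other quantities. So $|F_T-\hat y(L)|\ge|\Pi|$ with conditional probability at least $1/2$. Q.E.D.

## Appendix C: proof of Proposition 5

(i) The assumptions were verified in Lemma 4. The derivation of (13) and (14) applies with $\theta=0$, $B_{ii}=2n_i$ and $a_T=\sqrt2\,w$. It gives $\Pi\ge c\sqrt T/(L+\sqrt T)$, and the claim follows.

(ii) Concatenate blocks of series, one for each $T\ge T_0$. Block $T$ follows the example of the relevant proposition, with a dimension $n'_T\ge T$ chosen below. The blocks share $F$ and $u$, and they have independent offsets, matrices $O$, signs and variables $\varepsilon$. Insert $y_t$, with loading zero, as the second series of the panel.

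This panel is strictly stationary. For every $n$, we have $\Lambda'\Lambda/n\in[1/2,1]$, and $\Psi$ is diagonal with entries in $[1,2]$. Within a block, A1 follows from Lemma 4. For series in different blocks, $X_{it}X_{jt}-1$ is a martingale difference sequence with bounded variance. The same is true of $y_tX_{it}$, and the $y_t$ are i.i.d. normal. So A1 holds throughout.

Let $n_T$ be the number of series up to the end of block $T$. In kernel form,
$$\hat y(L)=k'(\mathbf K+LI)^{-1}y,\qquad \mathbf K=XX'/n_T,\quad k=XX_T/n_T .$$
Let $\mathbf K_1$ and $k_1$ be the same quantities computed from block $T$ alone, normalized by $n_T'$. Keep $T$ and the earlier blocks fixed and let $n_T'\to\infty$. Since all series have bounded variance, $\mathbf K-\mathbf K_1$ and $k-k_1$ tend to zero in probability, while $\|k_1\|=O_p(1)$. For all $L\ge1$, the two forecasts differ by at most
$$\big(\|k-k_1\|+\|k_1\|\,\|\mathbf K-\mathbf K_1\|\big)\|y\|.$$
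The lower bounds of Propositions 2 and 3 are at least $cT^{-3/8}/2$ whatever the dimension. Choosing each $n_T'$ large enough therefore preserves them with $c/2$ in place of $c$.

(iii) Use the notation of Appendix A, now with $b=\Sigma^{-1}\Gamma\gamma'$ and $A_t=LI+\sum_{s=1-h}^{t-h}x_sx_s'$. The comparison in Lemma 2 with $\rho=0$ gives $\|b\|\le C$ and $\mathrm E(x_t'b-\gamma F_t)^2\le C/n$. The normal equations give
$$\hat y_t(L)-x_t'b=x_t'A_t^{-1}N_t,\qquad N_t=g_{[1-h,\,t-h]}-Lb .$$
Here $\mathrm E\|N_T\|^2\le CT$ and $\mathrm E\|N_t-N_s\|^2\le C|t-s|$.

We use a telescoping argument familiar from online regression (Azoury and Warmuth, 2001). Since $A_{t+h}\succeq A_t+x_tx_t'$ and $L\ge1$, the Sherman–Morrison formula gives, for any vector $\mu$,
$$(x_t'A_t^{-1}\mu)^2\le(1+\|x_t\|^2)\big(\mu'A_t^{-1}\mu-\mu'A_{t+h}^{-1}\mu\big).$$
Over any interval $I$, the last factors add up to at most $h\|\mu\|^2/L$. By Cauchy–Schwarz, for any random $\mu$,
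$$\mathrm E\sum_{t\in I}|x_t'A_t^{-1}\mu|\le C\big(|I|\,\mathrm E\|\mu\|^2/L\big)^{1/2}.$$

Decompose $N_t$ dyadically on $[T,2T)$, as in Lemma 1. The initial term $N_T$ and each of the $O(\log T)$ levels contribute at most $CT/\sqrt L$ to the sum over $t$. Dividing by $T$ completes the proof. Q.E.D.
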